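# Worst-case bounds on the regularization needed for the well-posedness of non-linear least square problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider all non-linear least square (NLLS) problems on a bounded convex set $C$ with given bounds on the first two derivatives and on the noise. In Hilbert space we find the exact Tychonov parameter above which all of them are wellposed and free of parasitic minima. This gives the optimal form of a theorem of Chavent. No other penalty that is wellposed on the whole class guarantees a smaller misfit.

In Banach space we determine the smallest misfit that such a penalty can guarantee, up to an absolute constant, when $C$ is a ball or when only the second derivative and the noise are bounded. Convexity of the penalty is not assumed. On balls of $L^\infty$, $L^1$ and $L^p$ with $p>2$, this misfit is comparable to the one obtained by ignoring the data, however weak the non-linearity.

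**Key words:** Non-linear least squares, regularization, parameter estimation, strongly convex functions.

## 1 Introduction

A penalty is often added to an output least square criterion to make its minimizer unique and stable. For a linear problem an arbitrarily small quadratic penalty is enough. For a non-linear problem, Chavent [4, Theorem 5.1] deduced from his size × curvature conditions [5] a minimum amount of Tychonov regularization that suffices. It depends only on the admissible set and on bounds for the derivatives. As it does not tend to zero with the noise, even exact data are fitted only approximately. We ask how far this can be improved, by a finer analysis or by another penalty.

Later work obtains small parameters from additional structure, such as finite curvature [6, 7] or source conditions [9, 11]. The elementary condition that makes the whole criterion convex needs no such structure, but is not sharp. We know of no earlier determination of the threshold under the hypotheses of [4], nor of a lower bound for arbitrary penalties.

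In Hilbert space we find the exact threshold (Theorem 5.2). Chavent's minimum parameter is too large by a factor of at least $\sqrt2$, and at the correct value Tychonov's penalty has the best worst-case misfit of all penalties. In Banach space our main result (Theorem 6.1) is a lower bound for the misfit of any penalty that is wellposed on the whole class. For balls, and for all bounded convex sets when the first derivative is unrestricted, it matches the upper bound up to an absolute constant. Paragraph 7 applies it to the question, raised in [4], of what happens when a discretization is refined.

Several ingredients are borrowed. That a stationary point with a small multiplier is a global minimizer is a familiar principle, see [1]; our contribution there is the sharp bound on the residual. Deducing multiple minimizers from a one-parameter family of perturbations is in the spirit of Asplund [2] and Ricceri [12]. The duality between smoothness and strong convexity is classical [14]. The quantity $V(C)$ below is related to Pisier's martingale cotype [10], and is known to govern online convex optimization [13].

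## 2 The regularized least square problem

We fix

$$
\begin{cases}
E & \text{a real Banach space, with dual } E^*,\\
C\subset E & \text{closed, bounded and convex, of diameter } D>0,\\
\alpha\in(0,\infty],\ \beta>0,\ d\ge0 & \text{bounds on sensitivity, non-linearity and noise.}
\end{cases}\tag{2.1}
$$

A *problem* consists of a Hilbert space $F$, a $C^2$ mapping $\varphi$ from a neighborhood of $C$ to $F$, and a data $z\in F$. It belongs to the class $\mathcal A$ if, for $x\in C$ and $h\in E$,

$$
\|\varphi'(x)h\|\le\alpha\|h\|,\qquad \|\varphi''(x)(h,h)\|\le\beta\|h\|^2,\qquad \operatorname{dist}(z,\varphi(C))\le d. \tag{2.2}
$$

The value $\alpha=\infty$ means that the first condition is dropped.

A *penalty* is any function $P:C\to[0,\infty]$ with $\inf P=0$. The regularized problem is to minimize over $C$

$$
J(x)=\|\varphi(x)-z\|^2+P(x). \tag{2.3}
$$

Q-wellposedness in the sense of [4] requires a unique minimizer, Lipschitz dependence on $z$, no other local minimum, and convergence of minimizing sequences. Our sufficient condition will give all four. Our lower bounds use only the first and the last.

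**Definition 2.1** *Problem (2.3) is* wellposed *if $J$ has a minimizer $\hat x$ to which every minimizing sequence converges in $E$. A penalty is* stabilizing *if (2.3) is wellposed for every problem of $\mathcal A$. We then set*

$$
m(P)=\sup_{\mathcal A}\|\varphi(\hat x)-z\|,\qquad m^*=\inf\{m(P): P\text{ stabilizing}\}. \tag{2.4}
$$

If $E$ is finite dimensional and $P$ is lower semicontinuous, "wellposed" just means that the global minimizer is unique.

The penalty may depend on everything in (2.1), as in [4]. For example, the penalty equal to $0$ at one point $x_0$ and to $+\infty$ elsewhere is stabilizing. It ignores the data, and gives

$$
m^*\le d+\alpha\operatorname{rad}(C,x_0),\qquad\text{where } \operatorname{rad}(C,x_0)=\sup_{x\in C}\|x-x_0\|. \tag{2.5}
$$

## 3 Two quantities attached to the class

The first is the largest variation, over a length $t$, of a function that starts with zero slope and obeys the derivative bounds in (2.2):

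$$
H(t)=\int_0^t\min(\beta\tau,\alpha)\,d\tau=
\begin{cases}\beta t^2/2 & \text{if }\beta t\le\alpha,\\ \alpha t-\alpha^2/(2\beta)&\text{if }\beta t\ge\alpha.\end{cases} \tag{3.1}
$$

The ratio $H(t)/t^2$ is non-increasing and at most $\beta/2$. The function $s\mapsto H(\sqrt s)$ is concave, hence subadditive. Also $H(t)\ge\frac12\min(\beta t^2,\alpha t)$.

We call $\Psi:C\to\mathbb R$ *strongly convex* if it is lower semicontinuous and, for $x,y\in C$ and $\tau\in[0,1]$,

$$
\Psi((1-\tau)x+\tau y)\le(1-\tau)\Psi(x)+\tau\Psi(y)-\tau(1-\tau)\|x-y\|^2. \tag{3.2}
$$

The second quantity is

$$
V(C)=\inf\{\sup\Psi-\inf\Psi:\ \Psi\text{ strongly convex on }C\}\in(0,\infty]. \tag{3.3}
$$

In Hilbert space $\|x-x_0\|^2$ is strongly convex. For other norms we have the following standard values.

**Proposition 3.1** *Let $C$ be a ball of radius $\kappa$.*

*i) In $\ell_p^n$ with $2\le p\le\infty$, $V(C)=n^{1-2/p}\kappa^2$.*

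*ii) In $\ell_1^n$ with $n\ge3$, $\kappa^2\log_2n\le V(C)\le e^2\kappa^2\ln n$.*

*iii) In $L^p(0,1)$, $V(C)\le\kappa^2/(p-1)$ if $1<p\le2$, and $V(C)=\infty$ if $p=1$ or $2<p\le\infty$.*

**Proof:** Center $C$ at $0$. If $x\pm h\in C$, then (3.2) gives $\Psi(x\pm h)\ge\Psi(x)+\|h\|^2$ for one of the two signs. The lower bounds come from repeating this step, starting at $0$.

For i), use $h=\kappa n^{-1/p}e_j$ for $j=1,\dots,n$. For ii), first move to plus or minus the uniform vector of norm $\kappa$ on $2^{\lfloor\log_2n\rfloor}$ coordinates. Then repeatedly move all the mass to one half of the support. Each of these $\lfloor\log_2n\rfloor+1$ steps has length $\kappa$. As $L^p$ contains every $\ell_p^n$ isometrically, the infinite values in iii) follow.

The upper bound in i) is given by $\|x\|_2^2$. For $1<q\le2$ one has [3]

$$\|x+h\|_q^2+\|x-h\|_q^2\ge2\|x\|_q^2+2(q-1)\|h\|_q^2 .$$

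So $\|x\|_q^2/(q-1)$ is strongly convex in $L^q$, which completes iii). For ii), take $q=1+1/\ln n$ and use $\|h\|_q\le\|h\|_1\le e\|h\|_q$. □

## 4 A sufficient condition for wellposedness

Throughout this paragraph $P=\varepsilon^2\Psi$, where $\Psi$ is strongly convex and $0=\inf\Psi\le\Psi\le\rho^2$. We put

$$
\varepsilon_*=\big(\beta(d+H(\rho))\big)^{1/2}. \tag{4.1}
$$

A point $x\in C$ is *$\delta$-stationary* if the one-sided derivative satisfies $J'(x;y-x)\ge-\delta\|y-x\|$ for all $y\in C$. It is *stationary* if this holds with $\delta=0$, as it does at every local minimum.

**Theorem 4.1** *(Sufficient condition) Let $\varepsilon>\varepsilon_*$. For every problem of $\mathcal A$:*

*i) $J$ has exactly one stationary point $\hat x$, and for all $y\in C$*

$$
J(y)-J(\hat x)\ge\|\varphi(y)-\varphi(\hat x)\|^2+\varepsilon(\varepsilon-\varepsilon_*)\|y-\hat x\|^2. \tag{4.2}
$$

*ii) $\|\varphi(\hat x)-z\|\le\varepsilon\varepsilon_*/\beta$.*

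*iii) If $z_0,z_1$ are both within distance $d$ of $\varphi(C)$, their minimizers satisfy*

$$
\|\hat x_0-\hat x_1\|\le\frac{\|z_0-z_1\|}{2\sqrt{\varepsilon(\varepsilon-\varepsilon_*)}}. \tag{4.3}
$$

*In particular $m^*\le d+H(\sqrt{V(C)})\le d+\beta V(C)/2$ when $V(C)$ is finite.*

The criterion $J$ need not be convex. The point is that its stationary points cannot have a large residual.

**Lemma 4.1** *Let $\varepsilon>0$. If some $\delta$-stationary point $x$ has $u=\|\varphi(x)-z\|\ge\varepsilon^2/\beta$, then $\varepsilon^2\le\varepsilon_*^2+\delta\beta^2D/(2\varepsilon^2)$.*

**Proof:** Put $\lambda=\varepsilon^2/(\beta u)\in(0,1]$. Let $y=x+lh\in C$ with $\|h\|=1$ and $l>0$. For $0\le\tau\le l$ define

$$
\psi(\tau)=u^{-1}\langle\varphi(x)-z,\varphi(x+\tau h)-z\rangle,\qquad g(\tau)=\Psi(x+\tau h)-\Psi(x).
$$

Define $p$ by $g(l)=l^2-2pl$. Then (3.2) gives

$$
g(\tau)\le\tau^2-2p\tau,\qquad\text{hence}\qquad g'(0)\le-2p. \tag{4.4}
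$$

Since $2u\psi'(0)+\varepsilon^2g'(0)\ge-\delta$, we get $\psi'(0)\ge\beta\lambda p-\delta/(2u)$. Moreover $|\psi'|\le\alpha$ and $|\psi''|\le\beta$. Therefore

$$
u-\|\varphi(y)-z\|\le\psi(0)-\psi(l)\le I+\frac{\delta D}{2u},\qquad I=\int_0^l\min\big(\beta(\tau-\lambda p),\alpha\big)\,d\tau. \tag{4.5}
$$

We claim that $\lambda I\le H(\rho)$. Recall that any two values of $g$ differ by at most $\rho^2$.

- If $p<0$, then $(l-p)^2-p^2=g(l)\le\rho^2$. By subadditivity, $I\le H(l-p)-H(-p)\le H(\rho)$.
- If $p>l$, then $l^2\le-g(l)\le\rho^2$, and $I\le H(l)\le H(\rho)$.
- If $0\le p\le l$, then $g(p)\le-p^2$. Comparison with $g(0)$ and $g(l)$ gives $p\le\rho$ and $l-p\le\rho$.

In the last case put $q=p/\rho\in[0,1]$. Since $H(t)/t^2$ is non-increasing and at most $\beta/2$,

$$
I=H(l-\lambda p)-\tfrac12\beta\lambda^2p^2\le H(\rho)f(q),\qquad f(q)=\big(1+(1-\lambda)q\big)^2-\lambda^2q^2 .
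$$

For $\lambda\le2/3$, $f$ increases on $[0,1]$, so $\lambda f(q)\le4\lambda(1-\lambda)\le1$. For $\lambda\ge2/3$, we have $f(q)\le1+(1-\lambda)(2q-q^2)\le2-\lambda$, so again $\lambda f(q)\le1$. This proves the claim.

Now multiply (4.5) by $\lambda$ and let $\|\varphi(y)-z\|$ tend to its infimum. (For $y=x$ the left side of (4.5) is zero.) We obtain

$$\varepsilon^2/\beta=\lambda u\le d+H(\rho)+\delta\beta D/(2\varepsilon^2). \qquad\square$$

**Proof of Theorem 4.1:** Fix $b$ with $\beta<b<\beta\varepsilon/\varepsilon_*$. The bounds (2.2) remain true with $b$ in place of $\beta$. This change multiplies $H$ by at most $b/\beta$, hence $\varepsilon_*$ by at most $b/\beta$. By the lemma, for small $\delta$ every $\delta$-stationary point $x$ has residual $u<\varepsilon^2/b$.

By (4.4), $\Psi(y)-\Psi(x)\ge\Psi'(x;y-x)+\|y-x\|^2$. Expanding the square in $J$ and applying Taylor's formula to $\varphi$ then gives

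$$
J(y)-J(x)\ge\|\varphi(y)-\varphi(x)\|^2+(\varepsilon^2-\beta u)\|y-x\|^2-\delta\|y-x\|, \tag{4.6}
$$

where $\varepsilon^2-\beta u>\varepsilon^2(1-\beta/b)>0$.

Ekeland's principle [8] provides a minimizing sequence of $\delta_j$-stationary points with $\delta_j\to0$. By (4.6) it is a Cauchy sequence. Its limit is a minimizer, hence a stationary point.

At any stationary point we may let $b$ tend to $\beta\varepsilon/\varepsilon_*$. This gives ii) and (4.2), and (4.2) implies uniqueness.

Finally, add (4.2) for $z_0$ and for $z_1$. With $w=\varphi(\hat x_1)-\varphi(\hat x_0)$, we obtain

$$
\varepsilon(\varepsilon-\varepsilon_*)\|\hat x_0-\hat x_1\|^2\le\langle w,z_1-z_0\rangle-\|w\|^2\le\tfrac14\|z_1-z_0\|^2 .
$$

The bound on $m^*$ follows from ii) as $\varepsilon\downarrow\varepsilon_*$. □

## 5 The exact threshold in Hilbert space

All our lower bounds use the following remark.

**Lemma 5.1** *Consider wellposed problems (2.3) with the same penalty, indexed by $s$ in a compact interval $I$. Suppose that $s\mapsto\|\varphi_s-z_s\|^2$ is continuous for uniform convergence on $C$. Then $\hat x_s$ and $P(\hat x_s)$ are continuous in $s$. If $I$ is the closure of $k(C)$ for some $k\in E^*$, then $k(\hat x_s)=s$ for some $s\in I$.*

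**Proof:** The minimum value of $J_s$ is continuous in $s$. If $s_j\to s$, then $(\hat x_{s_j})$ is a minimizing sequence for $J_s$, so it converges to $\hat x_s$. Subtracting the squared residual from the minimum value shows that $P(\hat x_s)$ is continuous. Finally, $s\mapsto k(\hat x_s)$ maps $I$ continuously into itself, so it has a fixed point. □

Taking $\varphi=0$ and $z=0$ shows that a stabilizing penalty has a unique zero $x_0$, to which its minimizing sequences converge.

**Theorem 5.1** *(First lower bound) In any Banach space, a stabilizing penalty with zero $x_0$ satisfies*

$$
m(P)\ge d+H(\operatorname{rad}(C,x_0))\ge d+H(D/2). \tag{5.1}
$$

**Proof:** Translate so that $x_0=0$. Take $y\in C\setminus\{0\}$ and $k\in E^*$ with $\|k\|=1$ and $k(y)=\|y\|$. Let $K$ be an even $C^2$ function with $0\le K''\le\beta$, $|K'|\le\alpha$ and $K(t)=\beta t^2/2$ near $0$. It can be chosen as close to $H$ on $[0,D]$ as we wish.

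For $s$ in the closure $I$ of $k(C)$, define

$$
\varphi_s(x)=a_s-K(k(x)-s),\qquad a_s=d+\max_{\tau\in I}K(\tau-s),\qquad z=0. \tag{5.2}
$$

We have $d=\inf_C\varphi_s\le\varphi_s\le a_s$, and these problems belong to $\mathcal A$. At the fixed point given by Lemma 5.1,

$$
a_s^2+P(\hat x_s)=J_s(\hat x_s)\le J_s(0)\le a_s^2 .
$$

Hence $P(\hat x_s)=0$, so that $\hat x_s=0$ and $s=0$. The residual is then $a_0\ge d+K(\|y\|)$. Taking the supremum over $y$ and $K$ gives (5.1). □

**Theorem 5.2** *(Exact threshold) Let $E$ be a Hilbert space, $x_0\in C$, $\rho=\operatorname{rad}(C,x_0)$ and $P=\varepsilon^2\|x-x_0\|^2$.*

*i) If $\varepsilon^2>\beta(d+H(\rho))$, all conclusions of Theorem 4.1 hold.*

*ii) If $0<\varepsilon^2<\beta(d+H(\rho))$, some problem of $\mathcal A$ with $F=\mathbb R$ has two distinct global minimizers.*

*iii) Among all penalties, $m^*=d+H\big(\inf_{x\in C}\operatorname{rad}(C,x)\big)$. This value is approached by Tychonov penalties.*

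**Proof:** Part i) is Theorem 4.1, and iii) follows from i) and (5.1).

For ii), take $x_0=0$ and choose $y$ and $K$ with $\varepsilon^2<\beta(d+K(\|y\|))$. The mappings (5.2) are weakly continuous on $C$. So every minimizing sequence of $J_s$ has a subsequence converging weakly to a minimizer. The norms converge as well, so this convergence is strong.

If each $J_s$ had only one minimizer, all these problems would therefore be wellposed. The previous proof would then show that $0$ minimizes $J_0$. For small $\tau>0$ this gives

$$
a_0^2\le\big(a_0-\tfrac12\beta\tau^2\|y\|^2\big)^2+\varepsilon^2\tau^2\|y\|^2 .
$$

Letting $\tau\to0$ we find $\varepsilon^2\ge\beta a_0\ge\beta(d+K(\|y\|))$, a contradiction. □

To compare with [4], we use its dimensionless variables

$$\eta=\rho/D,\qquad \zeta=\alpha/(\beta D),\qquad \bar\varepsilon=\varepsilon/(\beta D),\qquad \bar d=d/(\beta D^2).$$

The optimal minimum parameter and the optimal size of the neighborhood of $\varphi(C)$ are

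$$
\bar\varepsilon_{\min}^{\,2}=\begin{cases}\eta^2/2&\text{if }\zeta\ge\eta,\\ \zeta\eta-\zeta^2/2&\text{if }\zeta\le\eta,\end{cases}
\qquad\qquad \bar d_{\max}=\bar\varepsilon^{\,2}-\bar\varepsilon_{\min}^{\,2}. \tag{5.3}
$$

The values in [4, Theorem 5.1] satisfy $\bar\varepsilon_{\min}\ge\eta$ and $\bar d_{\max}\le\bar\varepsilon(\bar\varepsilon^2-\eta^2)^{1/2}$. For a ball centered at $x_0$ and $\zeta\to\infty$, its minimum parameter tends to $2/\pi\approx0.637$, whereas the true value is $1/\sqrt8\approx0.354$.

The elementary convexity condition $\varepsilon^2>\beta(d+\alpha D)$ reads $\bar\varepsilon^2>\bar d+\zeta$. It is also strictly more demanding than (5.3).

## 6 A lower bound for all penalties in Banach space

Outside Hilbert space, (5.1) can be far below the upper bound of Theorem 4.1. We now show that the upper bound has the right order, whatever the shape of the penalty.

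**Theorem 6.1** *(Main lower bound) Let $P$ be any stabilizing penalty, let $d\ge0$, and put $c=10^{-7}$.*

*i) If $\alpha=\infty$, then $m(P)\ge c\,\beta V(C)$.*

*ii) If $\alpha<\infty$ and $C$ contains a ball of radius $\kappa$, then $m(P)\ge c\min(\beta V(C),\alpha\kappa)$.*

The proof constructs a strongly convex function from $P$. It uses only attainable data, or limits of such data, and scalar polynomials of degree two, apart from one appeal to (5.1).

**Proof:** Write $m=m(P)$. We may suppose that $m<\infty$ and, in case ii), that $m\le10^{-3}\alpha\kappa$. We must show that $V(C)\le10^7m/\beta$. Translate so that the zero of $P$ is $0$, and put $N(\ell)=\sup_C|\ell|$ for $\ell\in E^*$.

By (5.1), $m\ge\min(\beta D^2/8,\alpha D/4)$. In case ii) we have $\alpha D/4\ge\alpha\kappa/2>m$. So in both cases

$$
\beta D^2\le8m. \tag{6.1}
$$

In case ii) we also have $\|\ell\|\le N(\ell)/\kappa$ and $\beta D\le4m/\kappa$. Hence, in both cases, the derivative bounds in (2.2) hold for

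$$
a-\ell(x)\qquad\text{and}\qquad a-\ell(x)-\tfrac12\beta(k(x)-s)^2 \tag{6.2}
$$

whenever $N(\ell)\le992m$, $\|k\|=1$ and $s$ is in the closure of $k(C)$. We always take $z=0$.

*Step 1: a sublevel set of intermediate size.* Define

$$
L=\{\ell:\sup_C\ell=N(\ell)=1\},\qquad\sigma_t(\ell)=\sup_{P(x)\le t}\ell(x),\qquad r(t)=\inf_{\ell\in L}\sigma_t(\ell).
$$

The sublevel sets of $P$ shrink to $0$, so $r(t)\to0$ as $t\to0$.

Fix $\ell\in L$. For $0\le s\le4m^2$, let $\hat x_s$ be the minimizer for $\varphi=\sqrt s\,(1-\ell)$, which is a problem of $\mathcal A$. Comparison with $x=0$ gives $P(\hat x_s)\le s$. For $s=4m^2$ the residual is at most $m$, so $\ell(\hat x_s)\ge1/2$. It follows that $r(4m^2)\ge1/2$.

Now let $0<t<t'$ and suppose that $\sigma_t(\ell)<1/2$. Then $P(\hat x_{4m^2})>t$, while $P(\hat x_s)=0$ for $s=0$. By Lemma 5.1 there is $s$ with $P(\hat x_s)=t$, and necessarily $s\ge t$. Comparing $\hat x_s$ with the points of $\{P\le t'\}$ gives

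$$
s(1-\sigma_t(\ell))^2+t\le s(1-\sigma_{t'}(\ell))^2+t' .
$$

Since $2-\sigma_t(\ell)-\sigma_{t'}(\ell)\ge1/2$, we get $\sigma_{t'}(\ell)\le\sigma_t(\ell)+2(t'-t)/t$.

This estimate is uniform in $\ell$, so the non-decreasing function $\min(r,1/2)$ is continuous on $(0,\infty)$. We may therefore fix $t\in(0,4m^2)$ with

$$
r(t)=1/20. \tag{6.3}
$$

*Step 2: uniqueness implies smoothness.* On $C_t=\{P\le t\}$ put $w=\sqrt{t-P}$. Define

$$
G(\ell)=\sup_{C_t}\,(\ell+w).
$$

Then $0\le\sigma_t\le G\le\sigma_t+2m$ and $|G(\ell)-G(\ell')|\le N(\ell-\ell')$. Suppose that

$$
N(\ell)\le992m\qquad\text{and}\qquad G(\ell)+4m<\sup_C\ell . \tag{6.4}
$$

We claim that for every unit $k\in E^*$ there is a real $s$ such that

$$
G(\ell+\xi k)\le G(\ell)+\xi s+\xi^2/(2\beta)\qquad\text{for all }\xi\in\mathbb R. \tag{6.5}
$$

For $s$ in the closure of $k(C)$, let

$$
a_s=\sup_{C_t}\big(\ell+w+\tfrac12\beta(k-s)^2\big),\qquad\varphi_s=a_s-\ell-\tfrac12\beta(k-s)^2 .
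$$

By (6.1), $a_s\le G(\ell)+4m$. So by (6.4), $\varphi_s$ takes a negative value on $C$. Since $\varphi_s(0)\ge w(0)>0$, it vanishes somewhere on $C$, and the problem belongs to $\mathcal A$.

Outside $C_t$ we have $J_s>t$. On $C_t$ we have $J_s=t+\varphi_s^2-w^2$ and $\inf(\varphi_s-w)=0$. Hence $\min J_s=t$, $\hat x_s\in C_t$ and $\varphi_s(\hat x_s)=w(\hat x_s)$.

Choose $s$ with $k(\hat x_s)=s$, by Lemma 5.1. Then $a_s=\ell(\hat x_s)+w(\hat x_s)\le G(\ell)$, that is,

$$
\ell+w\le G(\ell)-\tfrac12\beta(k-s)^2\qquad\text{on }C_t .
$$

Adding $\xi k=\xi s+\xi(k-s)$ and maximizing proves (6.5).

*Step 3: localization.* By (6.3) there are $\ell_1\in32m\,L$ and $v\in C$ with $\sigma_t(\ell_1)\le2m$ and $\ell_1(v)\ge28m$. For $h\in E^*$ define

$$
S(h)=G(\ell_1+h)+G(\ell_1-h)+\frac{h(v)^2}{4m}.
$$

Its three terms are non-negative, and $S(0)\le8m$.

If $N(h)>0$, one of $\pm h/N(h)$ belongs to $L$. For that sign, $G(\pm h)\ge N(h)/20$ by (6.3). Since $N(\ell_1)=32m$, we get for every $h$

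$$
S(h)\ge N(h)/20-32m. \tag{6.6}
$$

Suppose that $S(h)<16m$. Then $N(h)<960m$, $|h(v)|<8m$ and $G(\ell_1\pm h)<16m$. In particular $\sup_C(\ell_1\pm h)>20m$, so both $\ell_1+h$ and $\ell_1-h$ satisfy (6.4).

For a unit $k$ we have $k(v)^2\le D^2\le8m/\beta$. So (6.5) gives a real number $\gamma$, depending on $h$ and $k$, with

$$
S(h+\xi k)\le S(h)+\gamma\xi+3\xi^2/\beta\qquad\text{for all }\xi\in\mathbb R. \tag{6.7}
$$

*Step 4: duality.* Put $\theta=1/160$ and define the lower semicontinuous function

$$
\Phi(x)=\sup_{h\in E^*}\big(\theta h(x)-S(h)\big),\qquad x\in C.
$$

By (6.6), $\theta h(x)-S(h)\le4m-\frac78S(h)$. Together with $S(0)\le8m$, this gives $-8m\le\Phi\le4m$. It also shows that the supremum may be restricted to $\{S<16m\}$, because the other $h$ contribute at most $-10m$.

Let $x=(1-\tau)x'+\tau x''$ with $x',x''\in C$. Choose a unit $k$ with $k(x''-x')=l=\|x''-x'\|$. For $S(h)<16m$, test $\Phi(x')$ with $h-\tau\xi k$ and $\Phi(x'')$ with $h+(1-\tau)\xi k$. The terms in $\gamma$ from (6.7) cancel, and we find

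$$
(1-\tau)\Phi(x')+\tau\Phi(x'')\ge\theta h(x)-S(h)+\tau(1-\tau)\big(\theta\xi l-3\xi^2/\beta\big).
$$

Maximizing over $\xi$ and $h$, the right side becomes $\Phi(x)+\tau(1-\tau)\beta\theta^2l^2/12$. Thus $12\Phi/(\beta\theta^2)$ is strongly convex, and

$$
V(C)\le144\cdot160^2\,m/\beta<10^7m/\beta. \qquad\square
$$

Combining this with Theorem 4.1, (2.5) and the bound $m^*\ge d$ from (5.1), we obtain:

**Corollary 6.1** *Up to absolute constant factors,*

$$
m^*\asymp d+\beta V(C)\qquad\text{for every }C,\text{ if }\alpha=\infty, \tag{6.8}
$$

$$
m^*\asymp d+\min\big(\beta V(C),\alpha\kappa\big)\qquad\text{for every }\alpha,\text{ if }C\text{ is a ball of radius }\kappa. \tag{6.9}
$$

## 7 Application to distributed parameters

Coefficients of partial differential equations are usually constrained by pointwise bounds, and differentiability is then known for the $L^\infty$ norm. With constant bounds, $C$ is a ball of $L^\infty$. After discretization on $n$ cells it is a ball of $\ell_\infty^n$. Proposition 3.1 and (6.9) give the following orders for a ball of radius $\kappa$.

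| Parameter space | Order of $m^*$ |
|---|---|
| $L^p$, $1<p\le2$ (constants depend on $p$) | $d+\min(\beta\kappa^2,\ \alpha\kappa)$ |
| $\ell_1^n$, $n\ge3$ | $d+\min(\beta\kappa^2\ln n,\ \alpha\kappa)$ |
| $\ell_p^n$, $2\le p\le\infty$ | $d+\min(\beta\kappa^2n^{1-2/p},\ \alpha\kappa)$ |
| $L^1$, and $L^p$ for $2<p\le\infty$ | $d+\alpha\kappa$ |

Under pointwise bounds the unavoidable misfit thus grows linearly with the number of cells. Once $n$ is of the order of $\alpha/(\beta\kappa)$, it is comparable to the misfit (2.5) of the constant guess. The last line does not involve $\beta$ at all.

In $\ell_1^n$, on the other hand, leaving the Hilbert framework pays. A Hilbert norm $|\cdot|$ that dominates the $\ell_1$ norm satisfies $\sum|e_j|^2\ge n^2$, by averaging over signs. So a quadratic $\Psi$ has $\rho^2\ge n\kappa^2$, whereas Theorem 4.1 applies with $\rho^2=e^2\kappa^2\ln n$.

One might hope to escape these bounds by adapting the penalty to the linear part of $\varphi$. Our last result shows, with explicit constants, that this can fail for the simplest linear part.

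Let $E$ be $L^\infty(0,1)$, or its subspace of functions constant on $n$ equal cells. Let $C$ be the ball of radius $\kappa$ centered at $0$, and let $F=L^2(0,1)\times\mathbb R$. Suppose that $0<2\beta\kappa^2\le d$, and consider

$$
\varphi(x)=\big(x,\ \tfrac12\beta(k(x)-s)^2\big),\qquad z=(x^\dagger,d), \tag{7.1}
$$

where $\|k\|\le1$, $|s|\le\kappa\|k\|$ and $x^\dagger\in C$. All these data are within distance $d$ of $\varphi(C)$.

**Theorem 7.1** *(Perturbations of the identity) Suppose that $P$ makes all problems (7.1) wellposed. Let $\hat x$ be the minimizer for the linear problem $k=0$. On $n$ cells,*

$$
\sup_{x^\dagger\in C}\|\hat x-x^\dagger\|_{L^2}\ge\kappa\Big(1-\frac2{n\beta d}\Big). \tag{7.2}
$$

*In $L^\infty(0,1)$ the supremum is at least $\kappa$, which is the worst error of the constant guess $0$.*

**Proof:** Fix $x^\dagger$ and put $Q(x)=\|x-x^\dagger\|_{L^2}^2+P(x)$. For a unit $k$, choose $s$ with $k(\hat x_s)=s$, by Lemma 5.1. The function $f=d-\frac12\beta(k-s)^2$ takes its values on $C$ in $[0,d]$, so $f^2\le d\,f$. Hence

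$$
Q(\hat x_s)+d^2\le Q(x)+d^2-\tfrac12\beta d\,k(x-\hat x_s)^2\qquad\text{for all }x\in C.
$$

So $\hat x_s$ minimizes $Q$, and equals $\hat x$ for every $k$. Taking the supremum over $k$ gives

$$
Q(x)-Q(\hat x)\ge\tfrac12\beta d\,\|x-\hat x\|_\infty^2. \tag{7.3}
$$

Now let $x^\dagger$ equal $\pm\kappa$ on each of $n$ equal cells $I_j$, with independent uniform signs. Let $\Delta_j$ be the change in $\hat x$ when the $j$-th sign goes from $-$ to $+$. Adding (7.3) for the two data gives

$$
\beta d\,\|\Delta_j\|_\infty^2\le4\kappa\int_{I_j}\Delta_j\le\frac{4\kappa}{n}\|\Delta_j\|_\infty .
$$

Thus $\int_{I_j}\Delta_j\le4\kappa/(n^2\beta d)$, and

$$
\mathbb E\langle\hat x,x^\dagger\rangle=\frac\kappa2\sum_j\mathbb E\int_{I_j}\Delta_j\le\frac{2\kappa^2}{n\beta d}.
$$

Since $\kappa\|\hat x-x^\dagger\|_{L^2}\ge\kappa^2-\langle\hat x,x^\dagger\rangle$, (7.2) follows. In $L^\infty(0,1)$ the argument applies for every $n$. □

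We conclude with the limits of these results. The lower bounds concern one penalty serving a whole class of problems, which is the kind of guarantee given in [4]. They do not exclude better results for a particular $\varphi$, or for a parameter chosen after examining the particular problem. We have not optimized the constant $c$, nor decided the case of equality in Theorem 5.2. When $\alpha$ is finite, $E$ is not a Hilbert space and $C$ is not comparable to a ball, our upper and lower bounds need not match.
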